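# Limits of $L_2$-norm posterior contraction in Gaussian models with unknown autocorrelation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent Gaussian errors of unknown variance, Jeong (2025) showed that prior mass and entropy conditions on the mean give $L_2$-norm posterior contraction, and suggested an extension to time series. We determine how far this extension can go for two priors on the errors. Under a uniform prior on an ARMA$(p,q)$ model containing the true ARMA$(p_0,q_0)$ errors, the conditions remain sufficient if and only if $p=p_0$ or $q=q_0$. For white errors fitted by an autoregression of unknown order, with order weights $e^{-Ap\log p}$ and uniform partial autocorrelations, they remain sufficient exactly for rates faster than $((\log n)/n)^{1/4}$. Outside these ranges they do not imply consistency. The failure reaches Jeong's adaptive B-spline prior. With equally spaced data, white errors, splines of order $\alpha\ge2$ and the uniform ARMA$(1,1)$ prior, the posterior converges to $f_0-\int f_0$ for every $f_0\in C^\alpha[0,1]$ that is not a polynomial of degree below $\alpha$. Even if a Gaussian intercept is added and the error is measured modulo constants, the error exceeds $n^{-(\alpha-1/4)/(2\alpha+1)}$.

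## 1. Introduction

Consider an observation from the Gaussian model
$$y\sim \mathrm N_n(\mu_0,\Sigma_0),\qquad \Sigma_0=T_n(s_0),\qquad T_n(s)_{jl}=\frac1{2\pi}\int_{-\pi}^{\pi}e^{i(j-l)\omega}s(\omega)\,d\omega, \tag{1}$$
where the mean $\mu_0$ and the spectral density $s_0$ are unknown. Jeong (2025) treats the case in which $s_0$ is known to be constant. There, the usual prior mass and entropy conditions on the mean give $L_2$-norm contraction, and the prior for the variance need not be truncated. That paper closes by suggesting that its tests may extend to time series. We ask whether its conclusion survives when the autocorrelation also receives an untruncated prior. Joint Bayesian models for a regression function and its error process have long been in use (e.g., Smith et al., 1998).

Available theory does not answer this question. Ghosal and van der Vaart (2007) treat centered time series with uniformly bounded log spectral densities. Ning et al. (2020) and Jeong and Ghosal (2021) allow unknown covariances within independent blocks. Kirch et al. (2024) study a parametric mean with nonparametric time series errors. Jambhale (2026) obtains contraction with dependent errors under assumptions that control their direction of largest variance. On the negative side, it is well known that trends can be confused with correlated errors (Opsomer et al., 2001), that inference on a mean degenerates near a unit root (Schotman and van Dijk, 1991; Preinerstorfer and Pötscher, 2016), and that nearly cancelling ARMA roots are weakly identified (Cogley and Startz, 2012). Our examples build on these three phenomena. In our setting, however, the true errors are fixed and may be white. It is the posterior that moves to the unit root.

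We obtain exact boundaries for ARMA models of fixed order and for autoregressions of unknown order. We then show that the spline posterior of Jeong (2025), which is nearly minimax under independent errors, can converge to the wrong function once two ARMA parameters are added. To our knowledge, these boundaries and this inconsistency are new. Section 2 establishes the boundaries, Section 3 analyzes the spline prior, and Section 4 discusses a remedy and the limitations.

## 2. Main results

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|u\|_n=n^{-1/2}\|u\|$, and $N(\epsilon,\cdot)$ for covering numbers in $\|\cdot\|$. Put $\delta=\mu-\mu_0$ and $k=n\epsilon_n^2$, where always $\log n\le k=o(n)$. Inequalities are asserted for large $n$, with constants free of $n$. The true law is $P_0$. Sets $\mathcal B_n$ are *negligible* if $\mathbb E_0\Pi(\mathcal B_n\mid y)\to0$.

Let $\mathcal P_p$ be the set of real polynomials of degree at most $p$ that equal one at the origin and have no zero in the closed unit disc. It is a bounded open subset of $\mathbb R^p$. An ARMA$(p,q)$ spectral density is $s=\sigma^2|\theta(z)|^2/|\phi(z)|^2$, with $z=e^{i\omega}$, $\phi\in\mathcal P_p$ and $\theta\in\mathcal P_q$. We assume that $s_0$ is fixed and of this form, with coprime $\phi_0,\theta_0$ of exact degrees $p_0,q_0$.

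The priors for $\mu$ and $\Sigma=T_n(s)$ are independent. The variance $\sigma^2$ is independent of $(\phi,\theta)$ and has a fixed positive continuous density with $\Pi\{\sigma^2>t\}=O(1/t)$. The conditions on the mean are that, for some $C$ and every $E$, there are $D$ and $\mathcal M_n\subset\mathbb R^n$ with
$$\Pi\{\|\delta\|^2\le k\}\ge e^{-Ck},\qquad N(\sqrt k,\mathcal M_n)\le e^{Dk},\qquad \Pi\{\mu\notin\mathcal M_n\}\le e^{-Ek}. \tag{2}$$
Theorem 4 of Jeong (2025) needs only one sufficiently large $E$, and so do our positive results.

A prior for $\Sigma$ *preserves* the rate $\epsilon_n$ if, whenever $\mu_0$ and the prior for $\mu$ satisfy (2), the set $\{\|\delta\|_n>M\epsilon_n\}$ is negligible for some $M$. It *allows inconsistency* at the rate $\epsilon_n$ if some $\mu_0$ and prior for $\mu$ satisfy (2) and make $\{\|\delta\|_n<1/2\}$ negligible.

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\Sigma_0^{-1}\Sigma$, and define
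$$K(\delta,\Sigma)=\tfrac12\sum_i(\log\lambda_i+\lambda_i^{-1}-1)+\tfrac12\delta^T\Sigma^{-1}\delta,\qquad \Delta(\Sigma)=\sum_i\min\{1,(\lambda_i-1)^2\}.$$
The first quantity is the Kullback–Leibler divergence. Suppose that
$$\Pi\{K(\delta,\Sigma)\le C_0k,\ \Sigma\succeq I/C_0\}\ge e^{-C_0k}. \tag{3}$$
On this set, the variance of the log likelihood ratio, $\frac12\sum_i(\lambda_i^{-1}-1)^2+\delta^T\Sigma^{-1}\Sigma_0\Sigma^{-1}\delta$, is $O(k)$. By the Jensen and Chebyshev inequalities (Ghosal and van der Vaart, 2007, Lemma 10), the marginal likelihood ratio exceeds $e^{-C_1k}$ with probability tending to one, where $C_1$ depends only on $C_0$ and $s_0$. By Fubini's theorem, $\mathcal B_n$ is then negligible whenever some possibly randomized tests satisfy
$$\mathbb E_0\varphi_n\to0,\qquad \int_{\mathcal B_n}\mathbb E_{\mu,\Sigma}(1-\varphi_n)\,d\Pi\le e^{-(C_1+1)k}. \tag{4}$$
This criterion remains valid if the parameter is augmented by latent variables.

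**Theorem 1** (Contraction in a weighted norm). *Assume (3) and the last two conditions in (2). Suppose that for every $E$ there are sets $\mathcal S_n$ with $\log N(1/n,\mathcal S_n)=O(k)$ and $\Pi\{\Sigma\notin\mathcal S_n\}\le e^{-Ek}$. Then, for some $M$, the following set is negligible:*
$$\mathcal B_n=\{\delta^T(\Sigma+I)^{-1}\delta+\Delta(\Sigma)>Mk\}.$$

*Proof.* We adapt the local likelihood ratio tests of Ning et al. (2020) and Jeong and Ghosal (2021). To avoid small eigenvalues, first add independent $\mathrm N_n(0,\Sigma_0)$ noise to $y$. Let $\tilde p$ denote the density of $\mathrm N_n(\mu,\Sigma+\Sigma_0)$. Gaussian integration gives
$$-\log\int\sqrt{\tilde p\tilde p_0}=\frac14\delta^T(\Sigma+3\Sigma_0)^{-1}\delta+\frac14\sum_i\log\Big\{1+\frac{(\lambda_i-1)^2}{8(1+\lambda_i)}\Big\},$$
which is at least $cMk$ on $\mathcal B_n$.

Fix a large $E$, and cover $\mathcal B_n\cap(\mathcal M_n\times\mathcal S_n)$ by $e^{O(k)}$ subsets of itself with diameters at most $2\sqrt k$ in $\mu$ and $2/n$ in $\Sigma$. In each subset choose a point $(\mu_1,\Sigma_1)$, and reject when $\tilde p_1\ge\tilde p_0$. The errors at $\tilde p_0$ and $\tilde p_1$ are at most $e^{-cMk}$. At any other point of the subset, the eigenvalues $\rho_i$ of $(\Sigma_1+\Sigma_0)^{-1}(\Sigma+\Sigma_0)$ are $1+O(1/n)$, so
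$$\int\frac{\tilde p^2}{\tilde p_1}=\frac{\exp\{(\mu-\mu_1)^T(2\Sigma_1-\Sigma+\Sigma_0)^{-1}(\mu-\mu_1)\}}{\prod_i\{\rho_i(2-\rho_i)\}^{1/2}}\le e^{Ck}.$$
By the Cauchy–Schwarz inequality, the type-II error there is at most $e^{(C-cM)k/2}$. For large $M$, the maximum of these tests satisfies (4). ∎

The weight in Theorem 1 discounts errors of the mean in directions of large fitted variance. The next theorem shows that the posterior can make such errors.

**Theorem 2** (Absorption of the mean). *If $\Pi\{K(1_n,\Sigma)\le Ck,\ \Sigma\succeq I/C\}\ge e^{-Ck}$ for some $C$, then the prior for $\Sigma$ allows inconsistency at the rate $\epsilon_n$.*

*Proof.* Take $\mu_0=1_n$ and $\mu=t1_n$ with $t\sim\mathrm N(0,1/(Rk))$. For each fixed $R$, (2) holds with $\mathcal M_n=\{t1_n:|t|\le n\}$. The event $0\le t\le1$ has prior probability at least $1/4$, and $K(\delta,\Sigma)\le K(1_n,\Sigma)$ on it. Hence (3) holds with $C_0$ free of $R$. Since $\Pi\{|t|>1/2\}\le2e^{-Rk/8}$, criterion (4) with $\varphi_n=0$ makes $\{|t|>1/2\}$ negligible for large $R$. ∎

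The *uniform ARMA$(p,q)$ prior*, for $p\ge p_0$ and $q\ge q_0$, draws $(\phi,\theta)$ uniformly from $\mathcal P_p\times\mathcal P_q$.

**Lemma 1.** *The uniform ARMA$(p,q)$ prior admits the sets $\mathcal S_n$ of Theorem 1. Moreover, along any parameter sequence with $\Delta(\Sigma)=o(n)$, we have $\sigma\to\sigma_0$, and every limit point of $(\phi,\theta)$ satisfies $\theta\phi_0=\theta_0\phi$.*

*Proof.* Restrict to $\sigma^2\le e^{Rk}$ and to inverse roots of $\phi$ of modulus at most $1-e^{-Rk}$. For each possible number of complex pairs, the coefficients are a Lipschitz function of the $p$ real coordinates of the inverse roots. The discarded prior mass is therefore $O(e^{-Rk})$. On the retained set, $s$ is $e^{O(k)}$-Lipschitz in the parameters for the supremum norm. Since $\|T_n(g)\|\le\|g\|_\infty$, the entropy is $O(k)$.

If $\Delta(\Sigma)=o(n)$, then $\Sigma-\Sigma_0$ is the sum of a matrix of norm $o(1)$ and one of rank $o(n)$. Let $F$ be the $(n-p)\times n$ matrix that applies the filter $\phi$. Then $\|F\|\le2^p$ and
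$$\frac{F(\Sigma-\Sigma_0)F^T}{1+\sigma^2}=T_{n-p}(g),\qquad g=\frac{\sigma^2|\theta|^2-|\phi|^2s_0}{1+\sigma^2}.$$
This matrix has bounded norm, and all but $o(n)$ of its eigenvalues are $o(1)$. Its squared Frobenius norm is thus $o(n)$, so each Fourier coefficient of $g$ tends to zero. It follows that $\sigma$ stays away from $0$ and $\infty$, and that every limit point satisfies $\sigma|\theta\phi_0|=\sigma_0|\theta_0\phi|$ on the unit circle. A polynomial that is positive at the origin and has no zero in the open disc is determined by its modulus on the circle. Hence $\sigma\theta\phi_0=\sigma_0\theta_0\phi$, and evaluation at zero gives $\sigma=\sigma_0$. ∎

**Theorem 3** (ARMA errors). *If $p=p_0$ or $q=q_0$, the uniform ARMA$(p,q)$ prior preserves every rate with $\log n\le n\epsilon_n^2=o(n)$. If $p>p_0$ and $q>q_0$, it allows inconsistency at every such rate.*

*Proof.* *Case 1: $p=p_0$ or $q=q_0$.* Error parameters within $1/n$ of the truth have prior mass at least $n^{-C}$ and satisfy $\|\Sigma-\Sigma_0\|=O(1/n)$. Thus (2) implies (3). By coprimality, a limit point in Lemma 1 has the form $(r\phi_0,r\theta_0)$ for a polynomial $r$, and the degree constraint forces $r=1$. Therefore $s\to s_0$ uniformly on $\{\Delta(\Sigma)\le Mk\}$. In particular $\|\Sigma\|$ is bounded there, and Theorem 1 gives the rate.

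*Case 2: $p>p_0$ and $q>q_0$.* For $|z|=1$,
$$\frac{|1-bz|^2}{|1-az|^2}=\frac ba+\frac{(a-b)(1-ab)}{a|1-az|^2}. \tag{5}$$
Take $a=1-n^{-6}$, $b=1-n^{-3}$, $\phi=(1-az)\phi_0$, $\theta=(1-bz)\theta_0$ and $\sigma=\sigma_0$. The last term in (5) has Fourier coefficients $\{1/2+O(n^{-3})\}a^{|j|}$. The true autocovariances $\gamma_0(j)$ decay geometrically and sum to $s_0(0)$. By convolution, the new autocovariances are $\gamma_0(j)+s_0(0)/2+O(n^{-3})$, uniformly for $|j|<n$. Hence
$$\big\|\Sigma-\Sigma_0-\tfrac12s_0(0)1_n1_n^T\big\|=O(n^{-2}).$$
On the closed disc, $|\phi|$ and $|\theta|$ are at least $cn^{-6}$. All parameters within $n^{-20}$ of this point therefore belong to the model and satisfy the same bound. They have prior mass at least $n^{-C}$.

For these parameters, $\Sigma\succeq\frac12\Sigma_0+\frac14s_0(0)1_n1_n^T$, so $1_n^T\Sigma^{-1}1_n=O(1)$. One $\lambda_i$ is $O(n)$ and the others are $1+O(n^{-2})$. Thus $K(1_n,\Sigma)=O(\log n)$, and Theorem 2 applies. ∎

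Case 2 also rules out an analogue of the local test of Jeong (2025). It gives an alternative with $\|\delta\|_n=1$ and divergence $O(\log n)$, at which every test of level $1/2$ has type-II error at least $n^{-C}$.

We turn to autoregressions of unknown order. The *random-order AR prior* sets $\theta=1$, takes $\Pi\{p=j\}\propto e^{-Aj\log j}$ for $j\ge0$ with $A>0$, and draws the partial autocorrelations $r_1,\dots,r_p$ independently and uniformly from $(-1,1)$.

**Theorem 4** (Unknown autoregressive order). *Let $\Sigma_0=\sigma_0^2I$. The random-order AR prior preserves the rate $\epsilon_n$ if and only if $\epsilon_n=o(((\log n)/n)^{1/4})$. If $\epsilon_n\gtrsim((\log n)/n)^{1/4}$, it allows inconsistency.*

*Proof.* We take $\sigma_0=1$, which affects only constants.

*Case 1: $k=o(\sqrt{n\log n})$.* Condition (3) follows from (2) because $\Pi\{p=0\}>0$. Let $m=\lceil Rk/\log k\rceil$. For large $R$ and $E$, the sets $\{p>m\}$ and $\{\mu\notin\mathcal M_n\}$ are negligible by (4). Also $m=o(k)$ and $k=o(n/m)$. Fix a $\sqrt k$-net of $\mathcal M_n$ with at most $e^{Dk}$ points $\mu_1$.

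First consider alternatives with $\|s\|_\infty\le2$ and $\|\delta\|>M\sqrt k$. Reject if $(\mu_1-\mu_0)^T(y-\mu_0)>\frac12M\sqrt k\|\mu_1-\mu_0\|$ for some net point. The two errors are at most $e^{(D-M^2/8)k}$ and $e^{-(M/2-2)^2k/4}$, which suffices for large $M$.

For the remaining alternatives, put $\psi=\phi/\sigma$, $g=|\psi|^2=1/s$ and $G=\|g\|_\infty$. Since $\min g<1/2$,
$$\|g-1\|_\infty\ge\max\{1/2,G-1\}\ge(1+G)/5.$$
Divide $[0,\pi]$ into $8m$ equal intervals. By Bernstein's inequality $\|g'\|_\infty\le m\|g-1\|_\infty$, on one of these intervals $g-1$ has constant sign and modulus at least $(1+G)/10$.

For a real polynomial $\psi$ of degree at most $m$, let $F_\psi$ be its $(n-m)\times n$ filter matrix. For each interval $\mathcal I$ and net point $\mu_1$, let $U\subset\mathbb R^{n-m}$ be the space of vectors that

- have discrete Fourier transform supported on $\mathcal I\cup(-\mathcal I)$;
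- vanish in their first $m$ coordinates;
- are orthogonal to $F_\psi(\mu_1-\mu_0)$ for every $\psi$.

Since $F_\psi$ is linear in $\psi$, we have $d=\dim U\ge(n-m)/(8m)-O(m)\gtrsim n/m$. With $P_U$ the orthogonal projection onto $U$, define
$$Q(\psi)=d^{-1}\|P_UF_\psi(y-\mu_0)\|^2.$$
On vectors whose first $m$ coordinates vanish, the quadratic form of $F_\psi F_\psi^T=T_{n-m}(g)$ equals that of the circulant matrix with symbol $g$. Hence $\mathbb E_0Q(\psi)$ lies between $\min_{\mathcal I}g$ and $\max_{\mathcal I}g$.

Reject if $|Q(\psi)-\mathbb E_0Q(\psi)|>\|\psi\|_\infty^2/20$ for some $\psi$, $\mathcal I$ and $\mu_1$. The difference $Q-\mathbb E_0Q$ is a quadratic form in $\psi$. By polarization, its maximal modulus on $\{\|\psi\|_\infty\le1\}$ is at most twice its maximal modulus on a $1/8$-net, which needs at most $17^{m+1}$ points. The exponential tail bound for weighted chi-squared sums gives a type-I error of $e^{O(k)-cn/m}\to0$.

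Under an alternative, use its own $\psi$, the interval found above and the nearest net point. Then $F_\psi(y-\mu)$ is standard normal, $P_UF_\psi(\mu_1-\mu_0)=0$, and $\|F_\psi(\mu-\mu_1)\|^2\le Gk=o(Gd)$. Except with probability $2e^{-cd}$, we obtain $|Q(\psi)-1|<(1+G)/20$, and the test rejects. Since $k=o(d)$, (4) holds.

*Case 2: $k\gtrsim\sqrt{n\log n}$.* Take $p=\lceil\sqrt{n/\log n}\rceil$, $\sigma=1$ and $r_j=1/(j+1)$. The Durbin–Levinson recursion $\phi^{(j)}(z)=\phi^{(j-1)}(z)-r_jz^j\phi^{(j-1)}(1/z)$, started from $\phi^{(0)}=1$, gives the prediction filters and variances
$$\phi^{(j)}(z)=1-\frac{z+\dots+z^j}{j+1},\qquad v_j=\frac{\sigma^2}{\prod_{j<i\le p}(1-r_i^2)}=1+O\Big(\frac1{j+1}\Big).$$
Now let $\sigma^2$ and each $r_j$ vary by $n^{-3}$. This set has prior mass $e^{-O(p\log n)}$. The coefficients of each filter change in $\ell_1$-norm by at most $\prod_i(1+r_i+n^{-3})-\prod_i(1+r_i)=O(n^{-2})$. In particular $|\phi|\le3$ on the circle, so $\Sigma\succeq I/10$. Factorizing the likelihood, with $j=\min\{t-1,p\}$, gives
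$$2K(1_n,\Sigma)=\sum_{t=1}^n\Big\{\log v_j+\frac{\|\phi^{(j)}\|^2+\phi^{(j)}(1)^2}{v_j}-1\Big\}\lesssim\log p+\frac np,$$
where $\|\phi^{(j)}\|$ is the norm of the coefficient vector. Both $p\log n$ and $n/p$ are $O(k)$, so Theorem 2 applies. The same argument along a subsequence proves the "only if" assertion. ∎

## 3. Application

We now consider adaptive nonparametric regression, with $\mu_{0i}=f_0(i/n)$ and $\Sigma_0=\sigma_0^2I$. Expand $f$ in the $J$ B-splines of order $\alpha\ge2$ (degree $\alpha-1$) with uniform knots on $[0,1]$. Thus $\mu=B\beta$ for the $n\times J$ basis matrix $B$. The prior is
$$\Pi\{J=j\}\propto e^{-Aj\log j}\ \ (j\ge\alpha),\qquad \beta\mid J\sim\mathrm N_J(0,\Gamma),\qquad\Gamma=\tau^2I+\tau_0^21_J1_J^T, \tag{6}$$
with fixed $A,\tau>0$ and $\tau_0\ge0$. The choice $\tau_0=0$ is the prior in Section 3.2 of Jeong (2025). Since $B1_J=1_n$, taking $\tau_0>0$ adds a Gaussian intercept.

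For $\tau_0=0$ and $f_0\in C^\alpha[0,1]$, the calculations in that section verify (2) with $\epsilon_n=((\log n)/n)^{\alpha/(2\alpha+1)}$. By Theorems 3 and 4, this rate survives if we fit AR or MA errors of any fixed order, or AR errors of unknown order. It does not survive ARMA$(1,1)$ errors.

**Theorem 5** (Failure of the adaptive spline posterior). *Combine (6) with the uniform ARMA$(1,1)$ prior. Let the true errors be white, and let $f_0\in C^\alpha[0,1]$ satisfy $f_0^{(\alpha)}\not\equiv0$.*

*(i) For every $\tau_0\ge0$,*
$$\mathbb E_0\Pi\Big\{\inf_{c\in\mathbb R}\|f-f_0-c\|_n\le n^{-\frac{\alpha-1/4}{2\alpha+1}}\ \Big|\ y\Big\}\to0.$$

*(ii) If $\tau_0=0$, then for every $\epsilon>0$,*
$$\mathbb E_0\Pi\Big\{\Big\|f-\Big(f_0-\int_0^1f_0\Big)\Big\|_n>\epsilon\ \Big|\ y\Big\}\to0.$$

For example, the posterior in (ii) is inconsistent at $f_0(x)=e^x$ for every spline order $\alpha\ge2$. The proof shows that the fitted errors develop a component close to a random walk, which describes the spline approximation error at a lower cost than further knots. This component then also absorbs the level of $f_0$.

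We use three standard facts about splines with uniform knots (Schumaker, 2007, Chapters 4 and 6).

- For $f_0\in C^\alpha[0,1]$, there is a spline $f^*$ with bounded coefficients $\beta^*$ and $\|(f^*-f_0)^{(r)}\|_\infty\lesssim J^{r-\alpha}$ for $r=0,1$.
- The $L_2$-projection $S$ onto splines of order $\alpha-1$ satisfies $\|g-Sg\|_{L_2}\lesssim\|g'\|_{L_2}/J$.
- A spline $f$ with coefficients $\beta$ satisfies $\|f\|_{L_2}^2\asymp\|\beta\|^2/J$ and $\|f'\|_{L_2}\lesssim J\|f\|_{L_2}$.

Since $|\|f\|_n-\|f\|_{L_2}|\le\|f'\|_{L_2}/n$, the last fact gives $B^TB\succeq c(n/J)I$ when $J^2\le n$.

Define $L$ by $u^TLu=n^2\sum_{i<n}(u_{i+1}-u_i)^2$. Then $L1_n=0$, and the eigenvalues of $L$ are $4n^2\sin^2(\pi j/(2n))\in[4j^2,\pi^2j^2]$ for $0\le j<n$. Let $V_J$ be the column space of $B$, and let $\nu_0\le\nu_1\le\cdots$ be the eigenvalues of the quadratic form $L$ restricted to $V_J$. We need a discrete version of the classical Rayleigh–Ritz estimate (Strang and Fix, 1973).

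**Lemma 2.** *If $J^2\le n$ and $1\le j\le cJ$ for a small constant $c$, then $\nu_j\le\pi^2j^2(1+Cj^2/J^2)$.*

*Proof.* Unmarked norms in this proof are $L_2$-norms. Let $u$ be a linear combination of $\cos(\pi ix)$, $0\le i\le j$, with $\|u\|=1$. Define the spline $\tilde u$ by $\tilde u'=Su'$ and $\int\tilde u=\int u$. Then $\|\tilde u'\|\le\pi j$. Put $e=u-\tilde u$ and $g(x)=\int_0^xe$. Since $g(0)=g(1)=0$ and $e'=u'-Su'$,
$$\|e\|^2=-\int(g-Sg)e'\lesssim J^{-2}\|e\|\,\|u''\|.$$
Hence $\|\tilde u\|_n\ge1-\|e\|-\pi j/n\ge1-Cj^2/J^2$. The form $L$ at the vector $(\tilde u(i/n))_i$ is at most $n\|\tilde u'\|^2$. The map from $u$ to this vector is linear and injective, so the min–max principle gives the claim. ∎

*Proof of Theorem 5.* By rescaling, take $\sigma_0=1$. In this proof we use the value of $k$ given by
$$J_n=\big\lceil(n/\log^3n)^{1/(2\alpha+1)}\big\rceil,\qquad k=J_n\log n.$$
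Thus $nJ_n^{-2\alpha}\asymp k\log^2n$ and, because $\alpha\ge2$, $k^3=o(n)$.

Write $\phi=1-az$ and $\theta=1-bz$. When $0<b<a<1$, define
$$\kappa=\frac{n(1-a)}{\sqrt a},\qquad m^2=\frac{n^2(1-b)^2}b-\kappa^2,\qquad v=\frac{\sigma^2b}a.$$
Identity (5) and the tridiagonal inverse of the AR(1) covariance matrix give
$$\Sigma=v(I+m^2\Omega_\kappa^{-1}),\qquad\Omega_\kappa=L+\kappa^2I+n^2(1-a)(e_1e_1^T+e_ne_n^T), \tag{7}$$
where $e_1,e_n$ are coordinate vectors. Moreover,
$$\det\Omega_\kappa=n^{2n}(1-a^2)a^{-n},\qquad1\le a^{-n}\le e^\kappa, \tag{8}$$
because $\kappa=2n\sinh(-\frac12\log a)$. The change of variables is triangular. Its Jacobian shows that the prior density of $(\kappa,m,v)$ is of exact order $n^{-2}$ wherever $\kappa\le m=o(n)$ and $1/2\le v\le2$.

*Step 1: Prior mass.* Consider $J=J_n$, $\|\beta-\beta^*\|_\infty\le n^{-2}$, $1\le\kappa\le2$, $k\le m\le2k$ and $|v-1|\le1/n$. This set has prior mass $e^{-O(k)}$. On it,
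$$\delta^T\Sigma^{-1}\delta\le\frac{\delta^T\Omega_\kappa\delta}{vm^2}\lesssim\frac{nJ_n^{2-2\alpha}}{k^2}\lesssim k,$$
and the covariance part of $2K$ is at most $O(1)+\sum_{j\ge0}\log\{1+m^2/(1+4j^2)\}\lesssim k$. Thus (3) holds. The sieves $\{J\le RJ_n,\ \|\beta\|_\infty\le n\}$ satisfy the last two conditions in (2). By (4), Theorem 1 and Lemma 1, outside a negligible set we have, uniformly,
$$J\lesssim J_n,\qquad\delta^T(\Sigma+I)^{-1}\delta+\Delta(\Sigma)\lesssim k,\qquad\sigma\to1,\qquad a-b\to0. \tag{9}$$

*Step 2: Both roots approach one.* Fix an interval on which $|f_0^{(\alpha)}|\ge c$. For each $J\lesssim J_n$, choose an even $l\asymp n/J$ such that this interval contains $2J$ disjoint blocks of $(\alpha+1)l$ consecutive design points. Keep $J$ blocks that straddle no knot. Define $h=h_J\in\mathbb R^n$ by placing the coefficients of
$$(z^l-1)^\alpha(1+z+\dots+z^{l-1})$$
on each retained block, with zeros elsewhere. Then $h^Tu$ is a sum of $Jl$ differences of $u$ of order $\alpha$ and lag $l$. Consequently,
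$$h\perp V_J,\qquad|h^T\mu_0|\gtrsim nJ^{-\alpha},\qquad\|h\|^2\lesssim n. \tag{10}$$
Let $h(z)=\sum_ih_iz^i$. By (9), (10) and the Cauchy–Schwarz inequality,
$$\frac1{2\pi}\int|h|^2s=h^T\Sigma h\gtrsim\frac{n^2J^{-2\alpha}}k\asymp n(J_n/J)^{2\alpha}\log^2n. \tag{11}$$

The polynomials $h(z)/(1+z)$ and $h(z)/(1-z)$ have coefficients $O(1)$ and $O(l)$, respectively. If $a\le0$, then $|1-az|\ge|1+z|/2$ makes the left side of (11) $O(n)$, a contradiction. Hence $a>0$ and $|1-az|\ge\max\{|1-z|/2,1-a\}$. Since $|1-bz|\le|1-az|+|a-b|$, (11) implies
$$|a-b|\min\Big\{\frac nJ,\frac1{1-a}\Big\}\gtrsim(J_n/J)^\alpha\log n.$$
In particular $1-a=o(|a-b|)$, so $b<a$ and $a,b,v\to1$. It follows that $m\sim n(a-b)$, $\kappa\lesssim m/\log n$ and $m\gtrsim(J_n/J)^{\alpha-1}k$.

On the other hand, the last term of $\Omega_\kappa$ has rank two, so $\Omega_\kappa$ has at least $m/(2\pi)-2$ eigenvalues below $m^2$. Each gives an eigenvalue of $\Sigma$ above $3/2$. Thus (9) forces $m\lesssim k$. We conclude that the posterior concentrates on a product region
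$$cJ_n\le J\le CJ_n,\qquad ck\le m\le Ck,\qquad1/2\le v\le2,\qquad0<\kappa\le CJ_n.$$
We condition on this region from now on.

*Step 3: Reduction to $\kappa\lesssim\sqrt{J_n}$.* By (7), the model can be written with a latent vector $\xi$ as
$$y\mid\xi\sim\mathrm N_n(\xi,vI),\qquad\xi\sim\mathrm N_n(B\beta,vm^2\Omega_\kappa^{-1}).$$
Reject if $\|y-\mu_0\|>2\sqrt n$, or if $|h_J^T(y-\mu_0)|>\sqrt k\|h_J\|$ for some $J\le CJ_n$. The type-I error tends to zero. If $\|\xi-\mu_0\|>6\sqrt n$ or $|h_J^T(\xi-\mu_0)|>M\sqrt k\|h_J\|$, the type-II error is at most $e^{-n/2}+e^{-(M-1)^2k/4}$. By (4) and (10), outside a negligible set,
$$\|\xi\|\lesssim\sqrt n,\qquad\operatorname{dist}^2(\xi,V_J)\gtrsim k\log^2n. \tag{12}$$

Given $(\xi,J,m,v)$, the data carry no further information about $(\beta,\kappa)$. Up to factors bounded above and below, their conditional posterior density is proportional to
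$$(\det\Omega_\kappa)^{1/2}\exp\Big[-\frac12\Big\{\frac{(\xi-B\beta)^T\Omega_\kappa(\xi-B\beta)}{vm^2}+\beta^T\Gamma^{-1}\beta\Big\}\Big]. \tag{13}$$
Let $Q_\kappa$ be the minimum over $\beta$ of the expression in braces, and let $H_\kappa=B^T\Omega_\kappa B+vm^2\Gamma^{-1}$. Integrating out $\beta$ leaves a multiple of
$$w(\kappa)=(\det\Omega_\kappa/\det H_\kappa)^{1/2}e^{-Q_\kappa/2}.$$

Compare $\kappa\ge2$ with $\kappa'\in[1/2,1]$, and put $\rho^2=\kappa^2-1$. Since $\Omega_\kappa\succeq\Omega_{\kappa'}+\rho^2I$, (12) and (8) give
$$Q_\kappa-Q_{\kappa'}\gtrsim\frac{\kappa^2\log n}{J_n},\qquad\log\frac{\det\Omega_\kappa}{\det\Omega_{\kappa'}}\le\kappa+C\log n.$$
In orthonormal coordinates on $V_J$, the form $H_{\kappa'}$ is the restriction of $L$, plus a form of rank at most two, plus a form of norm at most $1+O(m^2J/n)\le2$. Eigenvalue interlacing and Lemma 2 therefore yield
$$\begin{aligned}\log\frac{\det H_\kappa}{\det H_{\kappa'}}&\ge\sum_{2\le j\le cJ}\log\Big(1+\frac{\rho^2}{\nu_j+2}\Big)\\&\ge\sum_{2\le j\le cJ}\log\Big(1+\frac{\rho^2}{\pi^2(j+1)^2}\Big)-\frac{C\kappa^2}J\ \ge\ \kappa-C\log n-\frac{C'\kappa^2}J.\end{aligned}$$
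The second inequality uses $\log\{1+x/(1+\eta)\}\ge\log(1+x)-\eta x$ for $x,\eta\ge0$. The third uses Euler's product $\prod_{j\ge1}\{1+\rho^2/(\pi j)^2\}=(\sinh\rho)/\rho$.

The terms linear in $\kappa$ cancel, leaving
$$w(\kappa)/w(\kappa')\le n^C\exp(-c\kappa^2\log n/J_n).$$
Integration over $\kappa$ and $\kappa'$ shows that $\{\kappa>C_2\sqrt{J_n}\}$ is negligible for a large constant $C_2$.

*Step 4: Proof of (i).* Condition on $(J,\kappa,m,v,y)$ with $\kappa\le C_2\sqrt{J_n}$, integrating out $\xi$. Then $\mu$ is Gaussian on $V_J$. By (7), its precision form at $u\in V_J$ is at most
$$u^T\Omega_\kappa u/(vm^2)+C(J/n)\|u\|^2.$$
Let $W$ be the span of the eigenvectors for $\nu_0,\dots,\nu_{\lceil\sqrt J\rceil}$, intersected with $\{u:u_1=u_n=1_n^Tu=0\}$. Then $d=\dim W\ge\sqrt J-2$, and by Lemma 2 the precision on $W$ is $O(J/k^2)$. The orthogonal projection $P_W\mu$ therefore has covariance at least $c(k^2/J)I_W$.

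By Anderson's inequality, $\|P_W\delta\|^2$ stochastically dominates $c(k^2/J)\chi_d^2$. Since $W\perp1_n$, with posterior probability tending to one,
$$n\inf_c\|f-f_0-c\|_n^2\ge\|P_W\delta\|^2\gtrsim J_n^{3/2}\log^2n\gg n^{3/(4\alpha+2)}.$$
This proves (i).

*Step 5: Proof of (ii).* Let $\tau_0=0$. By (4) with $\varphi_n=0$, we may assume $\|\beta\|^2\lesssim k$. Put $t=J^{-1}\sum_j\beta_j$ and $\zeta=\xi-B(\beta-t1_J)$. By (12), $\|\zeta\|\le n$ outside a negligible set.

In (13), condition also on $\beta-t1_J$, which fixes $\zeta$. Because $L1_n=0$, the density of $(t,\kappa)$ is proportional, up to bounded factors, to
$$\{(1-a^2)a^{-n}\}^{1/2}\exp\Big\{-\frac{(\zeta-t1_n)^T(\Omega_\kappa-L)(\zeta-t1_n)}{2vm^2}-\frac{Jt^2}{2\tau^2}\Big\}.$$
Since $\|\Omega_\kappa-L\|\le\kappa^2+n\kappa$, the integral of this function over $\{n^{-4}\le\kappa\le2n^{-4},\ |t|\le1/n\}$ is at least $n^{-8}$. By (8), the function is everywhere at most $\exp\{\kappa/2-Jt^2/(2\tau^2)\}$. Thus $\{\kappa\le C_2\sqrt{J_n},\ |t|>J_n^{-1/5}\}$ is negligible. With Step 3, this gives $t\to0$ in posterior probability.

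The column averages of $B$ equal $1/J+O(J^{-2})$, except for at most $2\alpha$ boundary columns whose averages are $O(1/J)$. Hence
$$n^{-1}1_n^T\mu=t+O(\|\beta\|/J)\to0.$$
Finally, (7) gives $u^T(\Sigma+I)u\lesssim k^2\|u\|^2$ for $u\perp1_n$. Apply this to the centered vector $u=\delta-(n^{-1}1_n^T\delta)1_n$. By (9), $\|u\|^4=(u^T\delta)^2\lesssim k^3\|u\|^2$, so $\|u\|_n\to0$. Since $n^{-1}1_n^T\mu_0\to\int_0^1f_0$, assertion (ii) follows. ∎

## 4. Discussion

The dimension of the error model does not decide whether $L_2$-norm contraction extends to it. For the same smooth function, white errors and spline prior, an autoregression of unbounded order preserves the rate, whereas ARMA$(1,1)$ does not.

Truncation repairs the ARMA case. Suppose that the uniform prior is restricted so that the roots of $\phi$ have modulus at least $1+c$, and that the true roots satisfy this strictly. Lemma 1 then bounds $\|\Sigma\|$ on $\{\Delta(\Sigma)\le Mk\}$, and Theorem 1 restores the rate. Thus the truncation that Jeong (2025) removed for the variance cannot in general be dropped for the autocorrelation.

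The negative parts of Theorems 3 and 4 concern the class of priors satisfying (2), and do not say that every such prior fails. Theorem 5 treats one family of priors on an equally spaced design, and we have not proved an upper bound matching part (i). We have also kept the true error law fixed as $n$ grows.
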